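\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MSR}{\mathit{MSR}}

\title{A Short Proof of the Minimum Stable Re-allocation Theorem for\\
Two-Round School Choice with One-Sided Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Students and schools with strict preferences are stably matched in a first round.
In a second round, either new students or new seats arrive, but not both.
Gajulapalli, Liu, Mai and Vazirani proved that, starting from the student-optimal
matching, the new stable matchings that re-allocate the fewest students form a
sublattice whose top and bottom can be found in polynomial time.

We give a short proof, valid for any stable first-round matching $M$. If students
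arrive, give each old student the worse of her assignments under $M$ and under the
new student-optimal matching, and let newcomers follow the latter. If seats arrive,
give each student the better of her assignments under $M$ and under the new
school-optimal matching. Stability rests on one counting argument, and minimality is
a one-line comparison. The only result assumed is that deferred acceptance finds the
two extreme stable matchings.
\end{abstract}

\section{Introduction}

Since the work of Abdulkadiro\u{g}lu and S\"onmez \cite{AS03}, stable matching has
been a standard tool for assigning students to public schools. An assignment may have
to be revised after it is announced, because families move in or schools open.
Gajulapalli, Liu, Mai and Vazirani \cite{GLMV20} asked how to restore stability while
disturbing as few students as possible.

Their main theorem covers two settings, B1 and B2. In both, the optimal solutions
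re-allocate the same students, they form a sublattice of the lattice of stable
matchings, and the two ends of this sublattice can be computed in polynomial time
(Theorems 5 and 6 and Section 5 of the arXiv version). We give a short proof of all of
these statements. The results of \cite{GLMV20} on extending a matching without
re-allocation, and on NP-hardness, concern different problems and are not treated here.

\subsection{The model and its justification}

Round $\cR_1$ produces a stable matching $M$. In round $\cR_2$, one side of the market
grows:
\begin{enumerate}
\item \textbf{Setting B1:} New students arrive. Schools and capacities stay the same.
\item \textbf{Setting B2:} New schools open, and old schools may gain seats. The
students stay the same.
\end{enumerate}
The second matching must again be stable, so that nobody has a justified complaint.
A change of school is costly for a child, so it should also leave in place as many as
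possible of the students matched by $M$.

\subsection{Related work}

The proof in \cite{GLMV20}, like that in its precursor \cite{GLV19}, analyzes a
separate procedure for each setting. The procedure resolves blocking pairs one at a
time, and its optimality is shown by induction on its steps. The sublattice is then
obtained from an auxiliary instance on the students who move, with the help of the
Rural Hospitals Theorem and the lattice theorem. An arbitrary stable $M$ is already
allowed in \cite{GLV19}. That paper also takes the join or meet of $M$ with an optimal
solution in order to start the inductions, as does \cite{GLMV20} for Setting B2.

A second route is a reduction to minimum-weight stable matching \cite{BCK20,BHN21},
whose optimal solutions are closed under join and meet (see, e.g., \cite{CS26}). It
handles arbitrary changes to the instance. However, it leaves the work to algorithms
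built on the rotation poset and network flow \cite{ILG87}, and it does not show that
all optimal solutions re-allocate the same students.

The closest work in economics concerns vacancy chains, analyzed by Blum, Roth and
Rothblum \cite{BRR97}. Wu and Roth \cite{WR18} describe these by a monotone operator on
envy-free matchings, and identify the limit as the join of the initial matching with
the school-optimal one; see also \cite[Theorem 4]{BGJ24}. Our formula for Setting B2 is
this limit, and the stability of such joins is due to them.

The remaining ingredients are also familiar. The count in Lemma~\ref{lem:join} is of
the kind used for the Rural Hospitals Theorem \cite{GS85,Rot86}. Lemma~\ref{lem:cut}
uses the barriers of \cite{GLMV20} and the standard idea of forcing pairs by shortening
lists; on forced pairs, see \cite{GI89,DFFS03}. Our contribution is the short route
through these ideas, and we prove each of them in the form needed.

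\subsection{Overview of structural and algorithmic ideas}

The main idea is to combine $M$ with an \emph{extreme} stable matching of the new
instance, which is easy to compute, instead of with an unknown optimal solution. Take
Setting B2. If even a student's worst stable assignment is better than her old school,
then she has to move. The join of $M$ with the school-optimal matching re-allocates
nobody else, so it is optimal as soon as it is stable. Setting B1 is dual.

One count shows that the join is stable, and the same count gives the meet. Once we
know which students stay, we hold them in place by shortening lists, and a second run
of deferred acceptance finds the other end of the sublattice.

Thus there is no new iterative procedure to analyze, no induction, no fixed-point
operator, no rotation poset and no reduction to unit capacities. The lattice theorem
and the part of the Rural Hospitals Theorem that we need are special cases of our first
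two lemmas.

\section{Preliminaries}

\subsection{The stable matching problem for school choice}

An \emph{instance} consists of finite sets of students and schools, an integer capacity
$c(h)\ge 0$ for each school $h$, and a set of mutually \emph{acceptable} student-school
pairs. Each participant has a strictly ordered list of its acceptable partners. A
student ranks being unmatched, written $\emptyset$, below every school on her list.

A \emph{matching} $X$ gives each student $s$ an acceptable school or $\emptyset$,
denoted $X(s)$, so that the set $X(h)$ of students at $h$ has size at most $c(h)$.
School $h$ is \emph{filled} if $|X(h)|=c(h)$. Student $s$ \emph{desires} $h$ in $X$ if
$(s,h)$ is acceptable and she prefers $h$ to $X(s)$. The matching $X$ is
\begin{itemize}
\item \emph{envy-free} if, whenever $s$ desires $h$, school $h$ prefers every student
of $X(h)$ to $s$;
\item \emph{stable} if, whenever $s$ desires $h$, school $h$ is filled with students it
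prefers to $s$.
\end{itemize}
The second condition says exactly that there is no blocking pair.

\subsection{The stable matching lattice}

Write $X\succeq Y$ if every student weakly prefers her assignment in $X$ to that in
$Y$. The \emph{join} $X\vee Y$ gives each student the better of her two assignments,
and the \emph{meet} $X\wedge Y$ gives her the worse. In general, neither need respect
capacities. A \emph{sublattice} is a nonempty set of stable matchings closed under both
operations. Its \emph{top} and \emph{bottom} are its greatest and least elements under
$\succeq$.

\begin{theorem}[{\cite{GS62}; \cite[Section 1.6]{GI89}}]\label{thm:da}
Every instance has stable matchings $U$ (student-optimal) and $Z$ (school-optimal) with
$U\succeq X\succeq Z$ for all stable $X$. With $n$ students and $m$ schools,
student-proposing and school-proposing deferred acceptance find $U$ and $Z$,
respectively, in $O(nm)$ time.
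\end{theorem}

\section{Results for the Two Settings}

Let $I$ be the instance of round $\cR_1$, let $S$ be its set of students, and let $M$
be a stable matching of $I$. The instance $I'$ of round $\cR_2$ has $n$ students and
$m$ schools. In Setting B1 it is obtained by adding a set $N$ of students, and in
Setting B2 by adding schools and weakly raising capacities. In both, acceptability and
preferences among the old participants are unchanged.

For matchings $X$ of $I$ and $Y$ of $I'$ in Setting B1, we extend the definition of the
meet by putting $(X\wedge Y)(s)=Y(s)$ for $s\in N$.

A matching $X$ of $I'$ \emph{keeps} $s\in S$ if $X(s)=M(s)\ne\emptyset$. It
\emph{re-allocates} the other students matched by $M$. A \emph{minimum stable
re-allocation} is a stable matching of $I'$ that re-allocates the fewest students, and
$\MSR$ denotes the set of these.

\begin{theorem}\label{thm:main}
Let $M$ be any stable matching of $I$, and let $I'$ arise as in Setting B1 or B2. Let
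$U$ and $Z$ be the student-optimal and school-optimal stable matchings of $I'$, and put
\[
M'=\begin{cases} M\wedge U & \text{in Setting B1},\\
                 M\vee Z   & \text{in Setting B2}.\end{cases}
\]
\begin{enumerate}
\item $M'\in\MSR$, and all members of $\MSR$ re-allocate the same students.
\item $\MSR$ is a sublattice of the lattice of stable matchings of $I'$.
\item $M'$ is the top of $\MSR$ in Setting B1 and its bottom in Setting B2. In either
setting, both ends can be found in $O(nm)$ time, using two runs of deferred acceptance.
\item In Setting B1, if $M$ is student-optimal in $I$, then $M'=U$.
\end{enumerate}
\end{theorem}

\section{Mechanisms for Settings B1 and B2}

\subsection{Structural properties}

\begin{lemma}\label{lem:join}
Let $E$ be envy-free and $X$ stable in the same instance. Then $J=E\vee X$ is a stable
matching, it matches the same students as $X$, and $|J(h)|=|X(h)|$ for every school $h$.
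\end{lemma}

\begin{proof}
We first show that $|J(h)|\le|X(h)|$. This is clear unless there is a student
$s\in J(h)\setminus X(h)$. She belongs to $E(h)$ and desires $h$ in $X$, so $X$ fills
$h$ with students it prefers to $s$. A student of $J(h)\setminus E(h)$ would be one of
these and would desire $h$ in $E$, contrary to envy-freeness. Hence
$J(h)\subseteq E(h)$, and $|J(h)|\le c(h)=|X(h)|$.

On the other hand, $J$ matches every student that $X$ matches. Summing over schools
therefore forces equality at every school, and the matched students are the same.

Finally, if $s$ desires $h$ in $J$, she desires it in both $E$ and $X$. So $h$ is
filled in $X$, hence in $J$, and it prefers all of $E(h)\cup X(h)\supseteq J(h)$ to $s$.
\end{proof}

\begin{lemma}\label{lem:meet}
In Setting B1, let $X$ be stable in $I$ and $Y$ stable in $I'$. Then $K=X\wedge Y$ is a
stable matching of $I'$.
\end{lemma}

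\begin{proof}
The restriction $Y|_S$ is envy-free in $I$; let $J=Y|_S\vee X$. Every student
contributes equally to the two sides of $|J(h)|+|K(h)|=|X(h)|+|Y(h)|$.
Lemma~\ref{lem:join} thus gives $|K(h)|=|Y(h)|$, so $K$ is a matching.

Let $s$ desire $h$ in $K$. Then she desires it in one of $X$ and $Y$; call that
matching $P$ and the other $Q$. So $P$ fills $h$ with students it prefers to $s$. If
$P(h)\subseteq K(h)$, the two sets are equal and we are done. Otherwise take
$t\in P(h)\setminus K(h)$. By the definition of the meet, $t$ lies in $S$ and desires
$h$ in $Q$. Hence $Q$ fills $h$ with students it prefers to $t$, and so to $s$. Thus
$h$ is filled in $Y$, hence in $K$, and it prefers all of
$P(h)\cup Q(h)\supseteq K(h)$ to $s$.
\end{proof}

Applying Lemma~\ref{lem:join} to two stable matchings in both orders, and
Lemma~\ref{lem:meet} with $N$ empty, we recover two classical facts.

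\begin{corollary}\label{cor:classical}
Two stable matchings of one instance match the same students and fill the same schools.
Their join and meet are stable matchings.
\end{corollary}

The last lemma is needed only for computing the second end of the sublattice. Let $K$
be a stable matching of $I'$, and let $F$ be a set of students matched by $K$. If some
student of $F$ desires $h$ in $K$, call the one whom $h$ likes best the \emph{barrier}
of $h$. Obtain the instance $I'[K,F]$ from $I'$ by deleting the following acceptable
pairs:
\begin{itemize}
\item[(a)] $(s,h)$, where $s\in F$ and $h$ comes after $K(s)$ on her list;
\item[(b)] $(s,h)$, where $s$ is the barrier of $h$ or comes after the barrier on the
list of $h$.
\end{itemize}

\begin{lemma}\label{lem:cut}
The stable matchings of $I'[K,F]$ are exactly the stable matchings of $I'$ that agree
with $K$ on $F$.
\end{lemma}

\begin{proof}
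Let $X$ be stable in $I'$ and agree with $K$ on $F$. It uses no pair of type (a). It
uses none of type (b), because the barrier of $h$ desires $h$ in $X$. Deleting unused
pairs preserves stability, so $X$ is stable in $I'[K,F]$. In particular, so is $K$.

Conversely, let $Y$ be stable in $I'[K,F]$. By Corollary~\ref{cor:classical}, it
matches all of $F$ and fills every school that has a barrier, since $K$ does. A student
$s\in F$ has only $K(s)$ left on her list, as (a) removes the worse schools and (b) the
better ones. So $Y$ agrees with $K$ on $F$, and no pair of type (a) blocks $Y$ in $I'$.
Neither does a pair $(s,h)$ of type (b), since $h$ is filled with students who precede
its barrier. Hence $Y$ is stable in $I'$.
\end{proof}

\subsection{The mechanism}

Figure~\ref{fig:mech} gives the mechanism for both settings.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
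\textsc{Re-allocate}$(M,I')$:\\
\textbf{Input:} A stable matching $M$ of $I$, and an instance $I'$ as in Setting B1 or B2.\\
\textbf{Output:} The two ends of $\MSR$.
\begin{enumerate}
\item In Setting B1, compute $U$ and set $M'\leftarrow M\wedge U$.\\
      In Setting B2, compute $Z$ and set $M'\leftarrow M\vee Z$.
\item $F\leftarrow$ the set of students kept by $M'$.
\item $M''\leftarrow$ the outcome of deferred acceptance on $I'[M',F]$, with schools
      proposing in Setting B1 and students proposing in Setting B2.
\item Return $M'$ and $M''$.
\end{enumerate}
\end{minipage}}
\caption{The mechanism for round $\cR_2$. Step 1 alone finds a minimum stable
re-allocation.}
\label{fig:mech}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} In Setting B1, $M'$ is stable by Lemma~\ref{lem:meet}. In Setting B2,
$M$ is an envy-free matching of $I'$, since no capacity has dropped and the new schools
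are empty. So $M'$ is stable by Lemma~\ref{lem:join}.

Let $F$ be the set of students kept by $M'$. If any stable matching of $I'$ keeps $s$,
then $M(s)$ lies weakly between $Z(s)$ and $U(s)$ in her order, so $M'$ keeps her too.
Thus every stable matching keeps a subset of $F$, and
\begin{equation}\label{eq:msr}
\MSR=\{X \text{ stable in } I' : X \text{ agrees with } M' \text{ on } F\}.
\end{equation}
Each of these matchings keeps exactly $F$.

\emph{Part 2.} Join and meet preserve stability, by Corollary~\ref{cor:classical}, and
they preserve agreement with $M'$ on $F$. Now use \eqref{eq:msr}.

\emph{Part 3.} All members of $\MSR$ agree on $F$. Outside $F$, the matching $M'$
coincides with $U$ in Setting B1 and with $Z$ in Setting B2. This is immediate from its
definition, except for a student of $S$ unmatched by $M$ in Setting B1. She is
unmatched in $M'$, and hence in $U$ by Corollary~\ref{cor:classical}. So $M'$ is the
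top or the bottom of $\MSR$, respectively.

By \eqref{eq:msr} and Lemma~\ref{lem:cut}, $\MSR$ is the set of all stable matchings of
$I'[M',F]$. Theorem~\ref{thm:da} shows that $M''$ is its other end. Each step of the
mechanism takes $O(nm)$ time.

\emph{Part 4.} The restriction $U|_S$ is envy-free in $I$, so $U|_S\vee M$ is stable in
$I$ by Lemma~\ref{lem:join}. Student-optimality gives
$M\succeq U|_S\vee M\succeq U|_S$, and therefore $M\wedge U=U$.
\end{proof}

In \cite{GLMV20}, a student who first obtains a school in round $\cR_2$ also counts as
having moved. By Corollary~\ref{cor:classical}, these students are the same in all
stable matchings of $I'$, so Part 1 holds under that convention as well.

\section{Incentive Compatibility}

The positive incentive result of \cite{GLMV20} follows from Part 4, by the argument
given there. In Setting B1, suppose that $M$ is student-optimal and that each student
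submits one list, used in every round in which she takes part. Then $M'$ is the outcome
of student-proposing deferred acceptance on the submitted lists. Under that mechanism,
truthful reporting is a dominant strategy for students \cite{DF81}.

\section{Discussion}

The proof works because a single stable matching keeps every student who can be kept at
all. This can fail when both sides of the market grow, even if $M$ is student-optimal.

\begin{example}
Take three students and three schools with one seat each. With indices modulo $3$, let
$s_i$ have the list $(h_i,h_{i+1},h_{i+2})$ and let $h_i$ have the list
$(s_{i+1},s_{i+2},s_i)$. In round $\cR_1$, student $s_3$ and school $h_2$ are absent,
and the student-optimal matching sends $s_1$ to $h_1$ and $s_2$ to $h_3$. Once both
arrive, the stable matching $s_i\mapsto h_i$ keeps only $s_1$, and the stable matching
$s_i\mapsto h_{i+1}$ keeps only $s_2$. Any matching that keeps both is blocked by
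$(s_3,h_1)$.
\end{example}

So the restriction to one-sided arrivals cannot be dropped from Part 1. For mixed
changes, an optimal solution can still be found through minimum-weight stable matching
\cite{BHN21}.

\end{document}
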